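# Source seeking of the higher-order Lie bracket unicycle under a speed limit: exact basin and constant-rate descent at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order Lie bracket source seeking commands speeds that grow with the dither frequency $\omega$, whereas a robot has a fixed top speed. This paper determines what the unicycle design of Palanikumar et al. (2025), and its analogue of each odd order $N\ge3$, does under a speed limit as $\omega\to\infty$. The signal $J$ is $C^2$, with one critical point and compact sublevel sets. The limiter replaces the intended higher-derivative dynamics by a gradient flow whose gain depends on the measured value and changes sign. Consider the third-order design with fixed constants $a,c$, no filter, and a radially unbounded signal with minimum zero. Its limiting basin ends exactly at the level $J=\frac{a}{9c}\sqrt{3+2\sqrt3}$, beyond which the robot climbs the signal. From order five on, trapping annuli appear. A high-pass filter initialized at the first measurement removes these obstructions. If, in addition, the dither saturates deeply and the feedback gain satisfies $\sqrt\omega\ll k\ll\omega$, the signal falls at an explicit constant rate. This rate is independent of the signal's shape and inversely proportional to $k$.

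*Keywords:* Source Seeking, Extremum Seeking, Unicycle, Higher-order Lie Brackets, Saturation, Basin of Attraction.

## 1. Introduction

Extremum seeking control (ESC) minimizes a function from measurements of its value. In source seeking, the function is a physical signal and its argument is the position of a vehicle. Many ESC laws are analyzed through a Lie bracket system (LBS), which for first-order designs is a gradient flow (Dürr et al., 2013).

Gradient flows are slow near flat minima. Building on higher-order averaging (Pokhrel and Eisa, 2026), Grushkovskaya and Eisa (2025, 2026a) obtained practical exponential convergence to such minima by exciting a longer bracket. They later combined brackets of several orders (2026b). Palanikumar et al. (2025) applied the third-order law to a unicycle and ran it on a robot. These stability results require an actuator that follows commands of size $\omega^{N/(N+1)}$ exactly.

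Actuator limits have been studied for first-order ESC. Scheinker and Krstić (2014) bound the input by placing the measurement in the phase of the dither. Scheinker and Scheinker (2016a,b) treat discontinuous dithers and odd input nonlinearities, and Silva et al. (2025) treat gradient-based ESC with saturation. Abdelfattah et al. (2026) develop higher-order averaging for nonsmooth systems. To our knowledge, the dynamics of a higher-order bracket law behind a limiter have not been identified.

**Motivation and Contribution.** Palanikumar et al. report that their robot fails from distant starting points, and attribute this to a loss of excitation under saturation. But a higher-order law depends on exact cancellation of the shorter brackets, and a limiter mixes the harmonics that produce this cancellation. We therefore ask: *which system does the speed-limited robot actually follow?*

We answer in the high-frequency limit, for $C^2$ signals with one critical point and compact sublevel sets.

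1. The limiter creates a gradient term. For deep saturation, we locate the first sign change of its gain at every odd order and find the whole sign pattern at order three (Theorem 1).
2. For the unfiltered design with fixed constants and a radially unbounded signal, this gives the exact limiting basin, whatever the top speed (Theorem 2).
3. With a filter initialized at the first measurement, deep saturation gives gradient descent at moderate gain and constant-rate descent at high gain (Theorem 3). Among gains $k=o(\omega)$ bounded away from zero, the best travel time has order $\sqrt\omega$ (Corollary 1).

## 2. Brief Background

Let $X\in\mathbb R^2$ be the position and $E(t)=(\cos\Omega t,\sin\Omega t)^\top$ the heading, with $\Omega>0$. The unicycle is $\dot X=\mathrm vE$. For odd $N\ge3$, the commanded speed is

$$
\mathrm v=A\,u(s,z),\qquad u(s,z)=\sin s+z\cos Ns,\tag{1}
$$

where

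$$
s=\omega t+\tfrac\pi2,\qquad z=k\,(J(X)-eh),\qquad \dot h=J(X)-eh .
$$

Here $A,k>0$, and $e\ge0$ is the constant of the high-pass filter (HPF). The case $e=0$ is the unfiltered design.

With $N=3$, $A=2a\omega^{3/4}$ and $k=3c/a$, this is the design of Palanikumar et al. (2025). Its LBS for $e=0$ is

$$
\dot{\bar X}=-ca^3\,\partial_E^3J(\bar X)\,E.\tag{2}
$$

With $A$ proportional to $\omega^{N/(N+1)}$, (1) is the odd-order law of Grushkovskaya and Eisa (2026a), used as a forward speed.

**Assumption 1.** $J\in C^2(\mathbb R^2)$ has exactly one critical point $X^*$, and $\{J\le b\}$ is compact for every $b<\sup J$.

Thus $X^*$ is the global minimizer. We write $J^*=J(X^*)$. No convexity or local degree is assumed.

**Assumption 2.** The applied speed is $V\sigma(\mathrm v/V)$, where $V>0$. The function $\sigma$ is odd, Lipschitz, nondecreasing and concave on $[0,\infty)$, and $\sigma(\xi)\to1$ as $\xi\to\infty$.

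Examples are $\tanh$ and the hard limiter $\operatorname{sat}\xi=\max\{-1,\min\{1,\xi\}\}$.

## 3. Main Results: Speed-Limited Design and Stability Analysis

### 3.1 Speed-Limited Design

Put $L=V/A$, $F_L=\sigma(u/L)$ and $q=\nabla J(X)\cdot E$. The closed loop is

$$
\dot X=VF_L(s,z)E,\qquad \dot z=kVF_L(s,z)\,q-ez.\tag{3}
$$

Its solutions are unique and global. We fix $J,\sigma,N,V,\Omega,e$ and consider the regime

$$
\omega\to\infty,\qquad L\to L_0\in[0,\infty),\qquad \inf k>0,\qquad k/\omega\to0.\tag{R}
$$

Limits may also be taken along a sequence of frequencies. Fixed design constants give fixed $k$ and $L_0=0$. We call the case $L_0=0$ *deep saturation*.

Let $F_0=\operatorname{sgn}u$, and for $L\ge0$ define

$$
G_L(s,z)=-\frac12\int_s^{s+\pi}F_L(r,z)\,dr,\qquad H_L=\partial_zG_L,
$$

$$
K_L(z)=\frac1{2\pi}\int_0^{2\pi}H_LF_L\,ds.\tag{4}
$$

The functions $F_L,G_L,H_L$ change sign under $s\mapsto s+\pi$, so they have zero mean, and $\partial_sG_L=F_L$. Since $u(-s,-z)=-u(s,z)$, the *gain* $K_L$ is even.

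Call $(L,z)$ *regular* if $L>0$, or if $L=0$ and all zeros of $u(\cdot,z)$ are simple. In the latter case,

$$
H_0(s,z)=-\sum_{r\in(s,s+\pi):\,u(r,z)=0}\frac{\cos Nr}{|u_s(r,z)|}\qquad\text{when }u(s,z)\ne0.\tag{5}
$$

The slope of $F_L$ is unbounded as $L\to0$. The next lemma allows us to average nevertheless.

**Lemma 1.** *Let $(L,z)\to(\bar L,\bar z)$, where the limit is regular. Then $H_L(\cdot,z)$ is eventually uniformly bounded, and $F_L,G_L,H_L$ converge to their values at $(\bar L,\bar z)$ at every $s$ with $u(s,\bar z)\ne0$. In particular, $K_L(z)$ is continuous on the regular set. For $L>0$, $G_L$ is $C^1$.*

**Proof.** The claims for $F$ and $G$ are immediate. For $L>0$,

$$
H_L(s,z)=-\frac1{2L}\int_s^{s+\pi}\sigma'\big(u(r,z)/L\big)\cos Nr\,dr.
$$

The function $\sigma'$ is bounded and continuous off a countable set, and $u(\cdot,z)$ takes each value finitely often per period. Dominated convergence shows that $H$ is jointly continuous in $(L,s,z)$ for $L>0$.

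Now let $\bar L=0$. Surround each zero of $u(\cdot,\bar z)$ by a small interval on which $|u_s|$ is bounded below for $z$ near $\bar z$. On it, the substitution $\xi=u/L$ gives the contribution

$$
-\frac12\int\sigma'(\xi)\frac{\cos Nr}{|u_s|}\,d\xi .
$$

As $\int_{\mathbb R}\sigma'=2$, this is bounded and tends to the corresponding term of (5). Off these intervals, $|u|$ is bounded below. There $L^{-1}\sigma'(u/L)\to0$ uniformly, because concavity gives $\xi\sigma'(\xi)\le2(\sigma(\xi)-\sigma(\xi/2))\to0$ as $\xi\to\infty$. Convergence along $L=0$ follows directly from (5). ∎

### 3.2 The Sign of the Gain

Let $n=(N-1)/2$ and $g(r)=\sin r/|\cos Nr|$. Put $I_0=[0,\frac\pi{2N})$ and

$$
I_j=\Big(\frac{(2j-1)\pi}{2N},\frac{(2j+1)\pi}{2N}\Big),\qquad z_j=\min_{I_j}g,\qquad 1\le j\le n.
$$

**Theorem 1.** *Let Assumption 2 hold.*

*i) We have $0<z_1<\dots<z_n$, and $(0,z)$ is regular exactly when $|z|\notin\{z_1,\dots,z_n\}$. Moreover, $K_0$ is smooth and positive on $(-z_1,z_1)$, $K_0(0)=1$, and $K_0(z)\to(-1)^j\infty$ as $z\downarrow z_j$.*

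*ii) If $N=3$, then*

$$
z_1=\tfrac13\sqrt{3+2\sqrt3}\approx0.8475,\qquad K_0(z)<0\quad\text{for all }|z|>z_1.
$$

*iii) If $N=3$ and $L>0$, then $K_L(0)>0$ unless $\sigma$ is linear on $[0,1/L]$. In contrast, for every odd $N\ge5$, the hard limiter with $L=\sin(2\pi/N)$ has $K_L(0)<0$.*

*iv) If $N=3$ and $\sigma=\operatorname{sat}$, then $z^4K_L(z)\to-\sqrt3/(18\pi)$ as $z\to\infty$, for every $L\ge0$.*

**Proof.** *i)* Integrating (4) by parts and using (5), we obtain at regular points

$$
K_0(z)=-\frac2\pi\sum_r\frac{\cos Nr}{|u_s(r,z)|}\,G_0(r,z)
=\frac2\pi\sum_r\frac{dr}{dz}\,\operatorname{sgn}(u_s)\,G_0(r,z).\tag{6}
$$

The sums run over the zeros of $u(\cdot,z)$ in $(-\pi/2,\pi/2)$.

We first locate these zeros. On $I_0$, $g$ increases from $0$ to $\infty$ with positive derivative. On $I_j$ with $j\ge1$, we have $\sin r>1/N$, so

$$
(\log g)''=N^2\sec^2Nr-\csc^2r>0.
$$

Also $g\to\infty$ at both ends. Hence $g$ has one critical point $r_j\in I_j$, its minimum. Since $(\log g)'(j\pi/N)=\cot(j\pi/N)>0$,

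$$
r_j<j\pi/N\le\pi/2-\pi/(2N).\tag{7}
$$

Furthermore,

$$
g(|r-\pi/N|)<g(r)\qquad(r\in I_j,\ j\ge1),\tag{8}
$$

so the $z_j$ increase strictly. For $z\ge0$, the zeros in (6) are the points $(-1)^{j+1}r$ with $r\in I_j$, $j\ge0$, and $g(r)=z$. Such a zero is multiple exactly when $g'(r)=0$. This identifies the regular set.

Next we compute $G_0$. On $(0,\pi/2)$, let $\chi$ be the indicator of $\{g<z\}$ and let $\nu=\operatorname{sgn}\cos Nr$. Then $F_0(\pm r,z)=\nu\chi\pm(1-\chi)$ almost everywhere. Therefore

$$
G_0(\pm r,z)=-\int_r^{\pi/2}(1-\chi)\ \pm\int_0^r\nu\chi .\tag{9}
$$

Let $p(z)$ be the smooth inverse of $\sin p/\cos Np$ on $|p|<\pi/(2N)$. For $0\le z<z_1$, the only zero is $-p(z)$, and $G_0=-\pi/2$ there. By (6) and evenness,

$$
K_0(z)=p'(z)>0\qquad(|z|<z_1),
$$

and $p'(0)=1$.

Now take $z=z_j$, and let $\ell_i$ be the length of $I_i\cap\{g<z\}$. By (8), $2\ell_0\ge\ell_1\ge\ell_2\ge\cdots$. Hence

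$$
\Big|\int_0^{r_j}\nu\chi\Big|=|\ell_0-\ell_1+\dots\pm\ell_{j-1}|\le\ell_0<\frac\pi{2N}.
$$

Since $\chi=0$ beyond $r_j$, (7) and (9) give $G_0(\pm r_j,z_j)<0$. As $z\downarrow z_j$, two zeros merge at $(-1)^{j+1}r_j$. At both, $u_s\to0$ and $\cos Nr$ has sign $(-1)^j$. Their terms in (6) tend to $(-1)^j\infty$, while all other terms stay bounded.

*ii)* For $z>z_1$, the zeros are $-p$ and two points $\alpha<\beta$ in $(\pi/6,\pi/2)$. Their tangents are the roots of

$$
\tau^3-3z\tau^2+\tau+z=0.
$$

The second elementary symmetric function of the roots is $1$. Thus $\cos(\alpha+\beta-p)=0$, and so $\alpha+\beta=\pi/2+p$. The sum of the roots is $-3$ times their product, which gives

$$
\sin(\alpha+\beta)=\tan p\,\big(2\cos(\beta-\alpha)-\cos(\alpha+\beta)\big).
$$

For $d=\beta-\alpha$, this becomes

$$
\cos d=f(p),\qquad f(p)=\frac1{2\sin p}-\sin p.\tag{10}
$$

As $z\downarrow z_1$, we have $d\to0$, so $\sin p\to(\sqrt3-1)/2$. Substitution in $z=\sin p/\cos3p$ yields $z_1^2=(3+2\sqrt3)/9$.

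By (9), the values of $G_0$ at $-p,\alpha,\beta$ are

$$
d-\tfrac\pi2,\qquad \beta+p-\tfrac\pi2,\qquad \alpha+p-\tfrac\pi2.
$$

The signs of $u_s$ there are $+,-,+$. Regard $d$ as a function of $p$ through (10), so that $d(\pi/6)=\pi/3$. Inserting $\alpha,\beta=(\pi/2+p\mp d)/2$ in (6) gives

$$
K_0(z)=\frac3\pi\,p'(z)\Big[d\big(\tfrac\pi6\big)-d(p)-d'(p)\big(\tfrac\pi6-p\big)\Big].\tag{11}
$$

Here $f''>0$ and $0<d\le\pi/3$, so

$$
d''=-\frac{f''+(d')^2\cos d}{\sin d}<0.
$$

A strictly concave function lies below its tangents. The bracket in (11) is therefore negative.

*iii)* Put $\psi(\xi)=\sigma(\xi/L)$. Integration by parts in (4) gives

$$
K_L(0)=\frac2\pi\int_0^{\pi/2}\psi'(\sin s)\cos Ns\int_s^{\pi/2}\psi(\sin r)\,dr\,ds.\tag{12}
$$

The quotient

$$
R(s)=\frac1{\cos s}\int_s^{\pi/2}\psi(\sin r)\,dr
$$

is a weighted mean over $[s,\pi/2]$ of the positive nonincreasing function $\psi(\sin r)/\sin r$. So $R$ is positive and nonincreasing, and $\phi(s)=\psi'(\sin s)R(s)$ is nonincreasing.

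On $(0,\pi/2)$, the function $\cos s\cos3s$ has integral zero and changes sign once, from positive to negative, at $\pi/6$. Hence, for $N=3$,

$$
K_L(0)=\frac2\pi\int_0^{\pi/2}\big(\phi(s)-\phi(\tfrac\pi6+)\big)\cos s\cos3s\,ds\ge0.
$$

Equality forces $\phi$ to be constant almost everywhere, and then $\psi$ is linear on $[0,1]$.

For the hard limiter with $N\ge5$ and $L=\sin(2\pi/N)$, the outer integral in (12) runs over $[0,2\pi/N]$. The inner integral there is $L^{-1}\cos s$ plus a constant, which contributes nothing. Thus

$$
K_L(0)=\frac2{\pi L^2}\int_0^{2\pi/N}\cos Ns\cos s\,ds=-\frac2{\pi L(N^2-1)}.
$$

*iv)* From (10), $d'(\pi/6)=3$ and $d''(\pi/6)=-8\sqrt3$. Also $\pi/6-p\sim1/(6z)$ and $p'\sim1/(6z^2)$. Formula (11) now proves the claim for $L=0$.

For $L>0$, let $U=\cos3s+y_1\sin s+y_2\cos s$, and let $\mathcal G$ be the zero-mean primitive of $\operatorname{sat}(U/\ell)$. Define

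$$
\mathcal K(y_1,y_2,\ell)=-\frac1{2\pi\ell}\int_{\{s\in[0,2\pi]:\,|U|<\ell\}}\mathcal G\cos3s\,ds,
$$

so that $zK_L(z)=\mathcal K(1/z,0,L/z)$.

For small $(y,\ell)$, the domain consists of six intervals. On each, $U=\ell\xi$ defines $s$ analytically in $(y,\ell,\xi)$ for $|\xi|\le1$. Between the intervals, $\mathcal G$ has slope $\pm1$. Making this substitution in both $\mathcal G$ and $\mathcal K$ shows that $\mathcal K$ extends analytically to a neighborhood of the origin. At $\ell=0$ it reduces to the sum (6), so $\mathcal K(1/z,0,0)=zK_0(z)$.

The shift $s\mapsto s+2\pi/3$ rotates $y$ and preserves $\mathcal K$, so $\nabla_y\mathcal K(0,0,\ell)=0$. The reflection $s\mapsto-s$ shows that $\mathcal K$ is odd in $y_1$. Hence $\mathcal K(y_1,0,\ell)=y_1^3Q(y_1,\ell)$ with $Q$ analytic. It follows that $z^4K_L(z)\to Q(0,0)$, independently of $L$. ∎

**Remark 1.** For $|z|<z_1$, we have $F_0=\operatorname{sgn}\sin(s+p(z))$. In this range, deep saturation turns the higher-order law into a phase-modulated square wave. This is a first-order law of the bounded type of Scheinker and Krstić (2014) and Scheinker and Scheinker (2016a). At $z_1$, an extra pulse appears and reverses the drift.

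### 3.3 Stability Analysis

Write $K=K_{L_0}$ and

$$
\delta=V/\omega,\qquad\lambda=kV/\omega,\qquad\Lambda=k^2V^2/\omega.
$$

By (R), $\lambda\to0$ and $\delta=O(\lambda)$. Call a compact interval $Z$ *regular* if $(L_0,z)$ is regular for all $z\in Z$. We use the classical near-identity correction of averaging theory (see Kurzweil and Jarník, 1987):

$$
Y=X-\delta G_L(s,z)E,\qquad w=z-\lambda G_L(s,z)q.
$$

Let $\langle\cdot\rangle$ denote the mean along a solution over $[t,t+2\pi/\omega]$.

**Lemma 2.** *Assume (R) and Assumptions 1 and 2. Let $D$ be compact and $Z$ regular. Uniformly over solutions and times with $(X,z)\in D\times Z$,*

$$
X-Y=O(\delta),\quad z-w=O(\lambda),\quad \dot Y=O(\lambda),\quad \dot w+ew=O(\Lambda),\tag{13}
$$

$$
\langle\dot Y\rangle=-\lambda V\big(K(z)\,qE+o(1)\big),\tag{14}
$$

$$
\langle\dot w\rangle=-\Lambda q^2\big(K(z)+o(1)\big)-ez+o(1).\tag{15}
$$

**Proof.** Over one dither period, $z$ changes by $O(\lambda)$, while $X,E,q$ change by $O(1/\omega)$. So $z$ stays in a slightly larger regular interval, on which $H_L$ is uniformly bounded by Lemma 1. Differentiating, with the subscript $L$ omitted, gives

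$$
\dot Y=-\lambda VqHFE+\delta\,(ezHE-G\dot E),
$$

$$
\dot w=-\Lambda q^2HF-ez+\lambda\,(ezqH-G\dot q).
$$

Since $\dot q=O(1)$ and $\lambda=O(\Lambda)$, this proves (13).

We claim that $\langle HF\rangle=K(z)+o(1)$ and $\langle H\rangle,\langle G\rangle=o(1)$ uniformly. From any sequence of solutions and periods with $\omega\to\infty$, extract a subsequence whose initial values of $z$ converge in $Z$. Then $z$ converges uniformly over those periods. After reducing $s$ modulo $2\pi$, Lemma 1 and dominated convergence give the claimed limits.

Finally, freezing $q$ and $E$ costs $O(\lambda/\omega)$ in (14) and $O(\Lambda/\omega)=O(\lambda^2)$ in (15). ∎

Let $T=(2\pi/\omega)\lfloor\omega/\Omega\rfloor$, which tends to the duration of one turn. Suppose that $(X,z)\in D\times Z$ on $[t,t+T]$ and that $z$ varies there by $o(1)$. By (13), $X$ varies by $O(\lambda)$. The mean of $EE^\top$ over a turn is $I/2$, so summing (14) yields

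$$
Y(t+T)-Y(t)=-\frac{kV^2T}{2\omega}\big(K(z)\nabla J(X)+o(1)\big).\tag{16}
$$

We first treat the unfiltered design, for which $z=kJ(X)$.

**Theorem 2.** *Assume (R) and Assumptions 1 and 2, with $J$ radially unbounded, $e=0$, $k$ fixed and $L_0=0$.*

*i) (Basin.) Suppose $|kJ^*|<z_1$. Uniformly for $X(0)$ in compact subsets of $\{kJ<z_1\}$,*

$$
\sup_{\theta\ge0}\big|X(\omega\theta/k)-\bar X(\theta)\big|\to0,
$$

*where $\bar X(0)=X(0)$ and*

$$
\frac{d\bar X}{d\theta}=-\frac{V^2}2K_0\big(kJ(\bar X)\big)\nabla J(\bar X).\tag{17}
$$

*Moreover, $\bar X(\theta)\to X^*$.*

*ii) (Barriers.) Fix $\eta>0$ and let $\omega$ be large. For odd $j$, no solution ever passes from $\{kJ\ge z_j+\eta\}$ to $\{kJ\le z_j\}$. For even $j$, no solution ever passes in the opposite direction.*

*iii) (Escape.) Let $N=3$ and $\max\{z_1,kJ^*\}<\zeta<\zeta'$. There is a constant $C$ such that, for large $\omega$, $kJ(X(0))\ge\zeta$ implies $kJ(X(t))\ge\zeta'$ for all $t\ge C\omega$.*

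*iv) (False target.) Suppose $kJ^*<-z_1$, and fix $\zeta\in(0,z_1)$ and $\eta>0$. There is a constant $C$ such that, for large $\omega$, $|kJ(X(0))|\le\zeta$ implies $|kJ(X(t))+z_1|\le\eta$ for all $t\ge C\omega$.*

**Proof.** Let $Z\subset(kJ^*,\infty)$ be a regular interval on which $\pm K>0$. The set $D=\{kJ\in Z\}$ is compact, and $|\nabla J|$ is bounded below on it. By (16), each full turn spent in $D$ lowers $\pm J(Y)$ by at least a fixed multiple of $1/\omega$. An incomplete turn, and the difference $J(X)-J(Y)$, contribute $O(1/\omega)$. Hence there are $C,\gamma>0$ such that, for large $\omega$,

$$
\pm\big(z(t_2)-z(t_1)\big)\le\frac{C-\gamma(t_2-t_1)}\omega
\quad\text{whenever }z\in Z\text{ on }[t_1,t_2].\tag{18}
$$

Thus every visit to $Z$ lasts $O(\omega)$. During a visit, $z$ moves against the drift by at most $C/\omega$.

*i)* Let $kJ(X(0))\le\zeta$, with $kJ^*<\zeta<z_1$. Apply (18) to $Z=[kJ^*+\eta,\zeta+\eta]$ for small $\eta$. Then $z<\zeta+\eta$ for all time, and $z\le kJ^*+2\eta$ from a time $O(\omega)$ onward.

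Consequently, (16) holds for all time. It is an Euler scheme for (17), with step $kT/\omega$ and consistency error $o(1)$. The vector field of (17) is locally Lipschitz in this region, so Gronwall's inequality gives convergence on bounded $\theta$-intervals. The Lyapunov function $J$ shows that $\bar X\to X^*$, uniformly over the initial set. For large $\theta$, both $X$ and $\bar X$ lie in $\{kJ\le kJ^*+2\eta\}$. This set shrinks to $X^*$ as $\eta\to0$, which gives uniformity on $[0,\infty)$.

*ii)* We may assume $z_j\ge kJ^*$, since otherwise the claim is vacuous. By Theorem 1(i), the interval $(z_j,z_j+\eta)$ contains a regular interval of positive length on which $K$ has sign $(-1)^j$. By (18), it cannot be crossed in the stated direction.

*iii)* Apply (18) to $[\zeta-\eta,\zeta'+\eta]$ for small $\eta$. There $K<0$ by Theorem 1(ii).

*iv)* We may take $\eta$ small. On $[-z_1+\eta/2,\zeta+\eta]$ we have $K>0$, so (18) gives $z\le-z_1+\eta$ from a time $O(\omega)$ onward. By evenness, $(-z_1-\eta,-z_1)$ contains a regular interval of positive length above $kJ^*$ on which $K<0$. It cannot be crossed downward. ∎

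**Remark 2.** When $|kJ^*|<z_1$, parts (i) and (ii) show that the limiting basin ends exactly at $kJ=z_1$, for every $V$, $\Omega$ and $\sigma$. For $N\ge5$, a robot starting in $z_{2i-1}+\eta\le kJ\le z_{2i}$ stays forever in $z_{2i-1}<kJ<z_{2i}+\eta$.

Estimate (18) also holds for $L_0>0$. By Theorem 1(iv), the unfiltered third-order design with a hard limiter therefore has a bounded limiting basin for every finite $L_0$.

We now include the HPF. It is initialized by $eh(0)=J(X(0))$, so that $z(0)=0$.

**Theorem 3.** *Assume (R) and Assumptions 1 and 2, with $e>0$ and $z(0)=0$. Fix $X(0)\ne X^*$ and put $J_0=J(X(0))$.*

*i) (Moderate gain.) If $k/\sqrt\omega\to0$ and $K(0)>0$, then*

$$
\sup_{\theta\ge0}\big|X(\omega\theta/k)-\bar X(\theta)\big|\to0,\qquad
\frac{d\bar X}{d\theta}=-\frac{V^2}2K(0)\nabla J(\bar X),
$$

*where $\bar X(0)=X(0)$. The condition $K(0)>0$ holds if $L_0=0$. It also holds if $N=3$, $L_0>0$ and $\sigma$ is not linear on $[0,1/L_0]$.*

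*ii) (High gain.) If $k/\sqrt\omega\to\infty$ and $L_0=0$, then*

$$
\sup_{\theta\ge0}\Big|J\big(X(k\theta)\big)-\max\{J^*,\,J_0-ez_1\theta\}\Big|\to0.\tag{19}
$$

**Proof.** *i)* Here $\Lambda\to0$. Take $D=\{J\le b\}$ with $J_0<b<\sup J$. While $X\in D$ and $|z|\le z_1/2$, (13) gives $z=O(\lambda+\Lambda)=o(1)$. So $z=o(1)$ until $X$ leaves $D$, and (16) holds with $K(0)$ in place of $K(z)$.

As in (18), on any time interval on which $J^*+\eta\le J\le b$,

$$
J(X(t_2))-J(X(t_1))\le\frac k\omega\big(C-\gamma(t_2-t_1)\big).
$$

Hence $X$ never leaves $D$, and $J\le J^*+2\eta$ from a time $O(\omega/k)$ onward. The Euler argument of Theorem 2(i) completes the proof. The statements about $K(0)$ follow from Theorem 1.

*ii)* Here $\Lambda\to\infty$. Choose $\rho>0$ with $J^*+\rho<J_0$ and $J_0+\rho<\sup J$. We work up to the first exit from $D=\{J\le J_0+\rho\}$.

Let $Z$ be a regular interval on which $\pm K\ge2\gamma>0$. If $z\in Z$ on $[t_1,t_2]$, summing (15) gives

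$$
\pm\big(z(t_2)-z(t_1)\big)\le C\lambda-\int_{t_1}^{t_2}\big(\gamma\Lambda q^2\pm ez-o(1)\big)\,dt.\tag{20}
$$

The term $C\lambda$ covers $z-w$ and an incomplete period. Replacing the sum by an integral costs $O(\lambda)$ per unit time.

Fix $\eta\in(0,z_1/2)$ so small that $K$ is defined and negative on $[-z_1-2\eta,-z_1)$.

*Step 1: $z$ is confined.* Apply (20) to $[\eta,2\eta]$ with the upper sign, and to $[-z_1-2\eta,-z_1-\eta]$ with the lower sign. In both cases the integrand is positive for large $\omega$. Since $z(0)=0$,

$$
-z_1-2\eta\le z\le2\eta.\tag{21}
$$

This step does not use $\Lambda\to\infty$.

*Step 2: away from the source, $z$ stays near $-z_1$.* Suppose $J\ge J^*+\rho$ on $[t-\eta,t]$. Let $Z=[-z_1+\eta,2\eta]$, on which $K>0$.

If $z$ stayed in $Z$ throughout $[t-\eta,t]$, then $X$ would move by $O(\lambda)$, by (13). Since $|\nabla J|$ is bounded below and $E$ turns through the angle $\Omega\eta$, the integral of $q^2$ would be bounded below independently of $\omega$. As $\Lambda\to\infty$, this contradicts (20).

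So $z<-z_1+\eta$ at some time in $[t-\eta,t]$. If $z(t)>-z_1+\eta$, apply (20) from the last time at which $z=-z_1+\eta$. Together with (21), this gives in all cases

$$
|z(t)+z_1|\le(2+ez_1)\eta\tag{22}
$$

for large $\omega$.

*Step 3: the filter sets the rate.* Equation (3) gives the exact identity

$$
k\big(J(X(t_2))-J(X(t_1))\big)=z(t_2)-z(t_1)+e\int_{t_1}^{t_2}z\,dt.\tag{23}
$$

On any interval on which $J\ge J^*+\rho$, (21)–(23) imply

$$
\Big|J(X(t_2))-J(X(t_1))+ez_1\frac{t_2-t_1}k\Big|\le C_1\frac{1+\eta(t_2-t_1)}k,
$$

where $C_1$ depends only on $e$ and $z_1$.

Take $\eta$ with $C_1\eta<ez_1/2$. For large $\omega$, the solution then never leaves $D$. It reaches the level $J^*+\rho$ at a bounded value of $\theta=t/k$, and until then $J=J_0-ez_1\theta+O(\eta)+o(1)$. Afterwards, $J\le J^*+\rho+C_1/k$. The upper limit of the expression in (19) is thus at most $\rho+O(\eta)$. Letting $\eta\to0$ and then $\rho\to0$ proves the claim. ∎

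**Remark 3.** Constant-rate descent is familiar from sliding-mode optimization, where the output tracks a prescribed ramp (Korovin and Utkin, 1974). No ramp is supplied here. The sign change of the gain holds the filter output near $-z_1/k$, and this forces a mean slope of $-ez_1/k$.

### 3.4 Tuning Control Parameters

In the LBS (2), the drift is proportional to $c$. Under a speed limit, Theorem 3 gives the time scale $\omega/k$ at moderate gain and $k$ at high gain. Raising the gain therefore helps only up to a point.

**Corollary 1.** *In the setting of Theorem 3, let $L_0=0$ and $J^*<b<J_0$. Let $t_b$ be the first time at which $J=b$. Every choice of gains satisfying (R) has $\liminf t_b/\sqrt\omega>0$. For some fixed $\kappa>0$, the choice $k=\kappa\sqrt\omega$ gives $t_b=O(\sqrt\omega)$.*

**Proof.** Any sequence has a subsequence on which $k/\sqrt\omega$ either tends to zero or is bounded below. In the first case, Theorem 3(i) gives $t_b\ge\gamma\omega/k$ for some $\gamma>0$. In the second, (21) and (23) show that reaching the level $b$, or leaving $D$, takes time at least $\gamma k$. This proves the lower bound.

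For the upper bound, choose $\theta_b$ with $J(\bar X(\theta_b))<b$ in Theorem 3(i). Suppose that for every $\kappa=1/i$ there were arbitrarily large $\omega$ with $t_b>\theta_b\omega/k$. A diagonal sequence would satisfy (R) and $k/\sqrt\omega\to0$, contradicting Theorem 3(i). ∎

## 4. Comparison with the Reported Simulations and Experiments

We evaluate the formulas at the parameters of Palanikumar et al. (2025). No new simulations or experiments are reported.

### 4.1 Response to Different Initial Values

Their simulations use $J=(x-1)^4+(y+2)^4$, $a=c=0.5$, no filter and no speed limit. With any fixed speed limit, Theorem 2 places the edge of the limiting basin at $J=z_1/3\approx0.2825$. Their five starting points fall on both sides of it.

| Starting point | $J$ | Outcome with a speed limit, for large $\omega$ |
|---|---|---|
| $(1.6,-1.4)$ | 0.259 | approaches the source |
| $(1.6,-2.6)$ | 0.259 | approaches the source |
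| $(0.6,-1.251)$ | 0.340 | moves away |
| $(1.7552,-1.6126)$ | 0.348 | moves away |
| $(-0.3,-0.7)$ | 5.71 | moves away |

Inside the basin, (17) is a time change of the quartic gradient flow by a factor bounded above and below. Its nonconstant solutions approach $X^*$ like $\theta^{-1/2}$, so the limiting flow is no longer exponentially convergent. Adding the constant $0.3$ to $J$ leaves (2) unchanged, but makes the source repelling by Theorem 2(iii).

### 4.2 Light Source Seeking

A speed limit can also be the cause of convergence. Consider $J=-(1+|X|^2)^{-3/2}$, the negative illuminance of a plane below a point source. Its quartic Taylor term is $-\frac{15}8|X|^4$, so (2) linearizes at the source to

$$
\dot{\bar X}=45ca^3EE^\top\bar X.
$$

The trace is positive. By Liouville's formula, a Floquet multiplier lies outside the unit circle, and the source is unstable for the third-order LBS. Yet $J$ satisfies Assumption 1, so the speed-limited design with the HPF approaches the source under the conditions of Theorem 3.

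### 4.3 The Robotic Experiment

The experiment with the quartic signal uses $a=0.01121$, $c=10$, $\omega=21$ and $e=1$. The robot is reported to arrive after about 350 s. For these values, (2) gives

$$
|\dot{\bar X}|\le24ca^3|\bar X-X^*|\approx3.4\times10^{-4}\,|\bar X-X^*|.
$$

In 350 s, the LBS can therefore reduce the distance by less than 12%. It does not account for the observed arrival.

The dither amplitude is $A\approx0.220$ m/s, the nominal top speed of the TurtleBot3 Burger. With $k\approx2676$, formula (19) gives an arrival time of $kJ_0/(ez_1)\approx820$ s, which has the observed order of magnitude. This comparison is only indicative. For that top speed, $L\approx1$ and $\lambda\approx28$, so the experiment lies outside the regime of Theorem 3(ii).

## 5. Conclusion and future work

At high frequency and deep saturation, the odd-order Lie bracket unicycle is governed by a gradient term that the limiter creates. The first sign change $z_1$ of its gain determines both the basin of the unfiltered design and the descent rate of the filtered design at high gain.

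The results give no explicit frequency threshold, and they do not cover gains of order $\omega$ or larger. Both would be needed for a quantitative theory of the experiment. It also remains open whether, for $N=3$ and the hard limiter, $K_L$ changes sign exactly once on $(0,\infty)$ for every $L>0$.
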